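# The Price of Refining a Learning Rate Schedule Without Future Gradient Norms

Claude

*Autonomous unpublished manuscript*

## Abstract

Schedule refinement (Defazio et al., 2023) gives the last iterate of SGD the error bound $D/\sqrt{\sum_t G_t^{-2}}$, where $D$ is the initial distance to a solution and $G_t$ bounds the gradient norm at step $t$. Each refined step size depends on future norms, which are forecast from an earlier run. We determine how much is lost when these norms are not known exactly. If the forecast is accurate within a factor $\kappa$, the best possible loss over $T$ steps is a factor $\Theta(\min\{\kappa^{1/3},\sqrt T\})$. The lower bound applies to every randomized rule that selects non-negative step sizes from the gradients and function values seen so far. An explicit online correction attains it, whereas schedules fixed before the run lose $\Theta(\min\{\kappa,\sqrt T\})$. Iterate averaging loses only $O(\sqrt{\log\kappa})$, so scheduling and averaging are polynomially far apart. We also find the optimal loss when only the range of the norms is known, and when only the next $L$ norms are known. Finally, with no information about the future, the last iterate can adapt to the $p$-th power mean of the gradient norms if and only if $p>0$.

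## 1 Introduction

Consider SGD on a convex function $f$,
$$x_{t+1}=x_t-\eta_tg_t,$$
returning the last iterate $x_T$. Suppose that $\mathbb E\|g_t\|^2\le G_t^2$ along the run, and put $u_t=G_t^{-2}$. Defazio et al. (2023, Theorem 3) prove that the *refined schedule* has the following guarantee:
$$\eta_t^{\rm ref}=H(G)\,\frac{u_t\sum_{i=t+1}^Tu_i}{\sum_{i=1}^Tu_i}\quad\Longrightarrow\quad \mathbb E[f(x_T)-f_*]\le H(G):=\frac{D}{\sqrt{\sum_{t=1}^Tu_t}}.\tag{1}$$
For constant $G_t$ this is linear decay. In general $H(G)$ can be much smaller than the usual bound $D\max_tG_t/\sqrt T$.

The step size in (1) depends on norms that have not yet been observed. Defazio et al. take them from a previous run, relying on the empirical finding that the smoothed norms change little when the schedule changes. This leaves two questions.

1. Is knowledge of the future necessary? A weighted average of iterates can achieve $O(H(G))$ without it (Levy, 2017), and decaying schedules are often understood as a substitute for averaging.
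2. If the previous run predicts the norms only approximately, how much of (1) can be recovered by reacting to the current run?

We show that knowledge of the future is necessary, and that Algorithm 1 is an optimal way to react, up to a constant factor in the worst case. The algorithm adds a term proportional to the observed $G_t^{-2}$ to the refined schedule of the forecast. It switches to a cooldown once the remaining steps can no longer improve the target by much.

> **Algorithm 1: Refinement with Online Correction**
>
> **Input:** $D$, a forecast $\hat G_1,\dots,\hat G_T$, and $\kappa\ge2$ such that $\hat G_t/\kappa\le G_t\le\hat G_t$.
>
> 1. Set $b_t=\hat G_t^{-2}$, $\;B_t=\sum_{i=t}^Tb_i$, $\;N=B_1/\max_tb_t$, and
> $$R=\max\Big\{\sqrt{\ln(1+\kappa^2)},\ \min\{\kappa^2,\kappa^4/N\}^{1/6}\Big\}.$$
> 2. At time $t$, observe $u_t=G_t^{-2}$ and set $V_t=\sum_{i\le t}u_i+R^2\big(B_1+\max_{i\le t}u_i\big)$.
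> 3. Let $\tau$ be the first $t$ with $\kappa^2B_{t+1}\le V_t$. Use
> $$\eta_t=\frac{D}{\sqrt{V_t}}\Big(\frac{u_t}{R}+R\,\frac{b_tB_{t+1}}{B_1}\Big)\ \text{ for }t<\tau,\qquad \eta_t=\frac{DR}{\sqrt{V_\tau}}\,\frac{b_tB_{t+1}}{B_\tau}\ \text{ for }t\ge\tau.$$

### Contributions

**The price of missing information.** We find the smallest factor by which (1) must be weakened in each setting below. The two forecast rows refer to the worst forecast.

| Information available to the schedule | Optimal factor |
|---|---|
| All norms, exactly | $1$ |
| A forecast within a factor $\kappa$ | $\Theta(\min\{\sqrt T,\kappa\})$ |
| That forecast and the norms so far | $\Theta(\min\{\sqrt T,\kappa^{1/3}\})$ |
| The range $[1,\kappa]$ and the norms so far | $\Theta(\min\{\sqrt T,\ \kappa^{1/3},\ (\kappa^4/T)^{1/6}+\sqrt{\log\kappa}\})$ |
| The norms up to time $t+L-1$ | $\Theta(\sqrt{T/L})$ |

**Scheduling versus averaging.** To our knowledge, this is the first polynomial gap between the last and averaged iterates in non-smooth convex optimization that holds for all step-size rules with a known horizon. It appears even with exact subgradients.

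**What is possible without a forecast.** The bound $H(G)$ involves the power mean of order $-2$ of the norms. Every positive order is attainable without a forecast, using normalized steps with polynomial decay. No order $p\le0$ is attainable.

### 1.1 Notation

Throughout, $T\ge2$, $\kappa\ge2$ and $\ell=\ln(1+\kappa^2)$. We write $u_{a:b}=\sum_{t=a}^bu_t$, with empty sums equal to zero, and $U=u_{1:T}$.

An *instance* consists of a convex $f:\mathbb R^d\to\mathbb R$, a point $x_1$ within distance $D$ of a minimizer $x_*$, and an oracle. We put $f_*=f(x_*)$. The oracle may depend on time. It returns $g_1,\dots,g_T$, and the conditional mean of $g_t$ given the past lies in $\partial f(x_t)$. Only $g_1,\dots,g_{T-1}$ are used for steps.

A *profile* is a deterministic vector $G\in(0,\infty)^T$. A run *obeys* $G$ if $\mathbb E\|g_t\|^2\le G_t^2$ for all $t\le T$. As in (1), this restricts only the gradients met along the run.

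We distinguish three ways to choose $\eta_t\ge0$. Each may use $T$, $D$, and the forecast and $\kappa$ when these are given.

- A *fixed schedule* uses nothing else.
- A *causal schedule* is a deterministic function of $G_1,\dots,G_t$.
- An *adaptive rule* may use $G_i,x_i,g_i,f(x_i)$ for all $i\le t$, the value $f_*$, and randomness.

For a given rule, $\mathrm{Err}(G)$ is the supremum of $\mathbb E[f(x_T)-f_*]$ over instances whose run obeys $G$. The rule's *ratio* on a set of profiles is the supremum of $\mathrm{Err}(G)/H(G)$ over that set. Its ratio *on a forecast* $\hat G$ refers to the set $\{G:\hat G_t/\kappa\le G_t\le\hat G_t\text{ for all }t\}$.

With a deterministic oracle, a causal schedule can measure the profile as it runs. For example, if $\|g_t\|\le \hat G_t$, Algorithm 1 can use $G_t=\max\{\|g_t\|,\hat G_t/\kappa\}$.

## 2 Main Analytical Result

Theorem 1 gives matching bounds on the cost of an inaccurate forecast. Proofs are deferred to the appendices.

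**Theorem 1.**

(a) *On every forecast, Algorithm 1 has ratio at most $10R\le12\kappa^{1/3}$. The schedule $\eta\equiv0$ has ratio at most $\sqrt T$.*

(b) *For every $T$ and $\kappa$, there is a forecast on which every adaptive rule has ratio at least $\frac1{12}\min\{\sqrt T,\kappa^{1/3}\}$.*

Informally, the exponent arises as follows. Suppose that the norms drop to $1$ for the last $m$ steps, so that the target error is about $D/\sqrt m$. A rule that barely moves can be left with error of order $D$, which is a ratio of $\sqrt m$. To do better it must take steps of length about $D/m$.

Any such step may run into a wall of slope $\kappa$. We build the wall from $m$ orthogonal faces, and a gradient step can lower only the face whose gradient it follows. An error of order $\kappa D/m^{3/2}$ therefore survives to the end, which is a ratio of $\kappa/m$. The two ratios meet at $m=\kappa^{2/3}$.

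This mechanism does not require noise.

**Corollary 2.** *For every adaptive rule there are a polyhedral $f$ on $\mathbb R^{2T}$, an exact subgradient oracle, and a profile $G\in\{1,T^{3/2}\}^T$ such that $\|g_t\|\le G_t$ always holds and*
$$\mathbb E[f(x_T)-f_*]\ge\frac{\sqrt T}{8}\,H(G).$$

Thus, when the norms can vary by a factor $T^{3/2}$, no rule improves on the ratio of standing still by more than a factor of $8$. Averaging avoids this obstruction, as the standard analysis shows.

**Proposition 3.** *Let $\hat G_t/\kappa\le G_t\le\hat G_t$ and $\eta_t=Du_t/\sqrt{\ell\,(B_1+u_{1:t})}$. On every run obeying $G$, the average $\bar x=\sum_{t\le T}\eta_tx_t/\eta_{1:T}$ satisfies $\mathbb E[f(\bar x)-f_*]\le\sqrt{2\ell}\,H(G)$.*

### 2.1 Schedules fixed before the run

When the profile is known exactly, refinement cannot be improved, and its shape is forced. This includes any warm-up that it prescribes.

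**Proposition 4.** *Fix $G$. Every adaptive rule, even one that knows all of $G$, has $\mathrm{Err}(G)\ge H(G)$. The only fixed schedule attaining equality is $(\eta^{\rm ref}_t)_{t<T}$.*

When the profile is known approximately, the online correction is what reduces $\kappa$ to $\kappa^{1/3}$.

**Proposition 5.** *On every forecast $\hat G$, the refined schedule of $\hat G$ has ratio at most $\kappa$. On the forecast $\hat G\equiv\kappa$, every fixed schedule has ratio at least $\frac1{46}\min\{\sqrt T,\kappa\}$.*

### 2.2 Schedules without a prior run

Suppose first that we know only a range for the norms. After rescaling, this is the constant forecast $\hat G\equiv\kappa$.

**Theorem 6.** *Let*
$$\Phi=\min\Big\{\sqrt T,\ \kappa^{1/3},\ \max\{(\kappa^4/T)^{1/6},\sqrt\ell\}\Big\}.$$
*The best ratio of a causal schedule on $[1,\kappa]^T$ lies between $\Phi/30$ and $12\Phi$. Every adaptive rule has ratio at least $\frac1{12}\min\{\sqrt T,\kappa^{1/3},(\kappa^4/T)^{1/6}\}$ on this set.*

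Up to constants there are four regimes. The ratio grows as $\sqrt T$ until $T=\kappa^{2/3}$ and stays at $\kappa^{1/3}$ until $T=\kappa^2$. It then falls as $T^{-1/6}$ until it settles at $\sqrt{\log\kappa}$.

One might instead hope to replace the prior run by accurate short-term predictions. Say that a rule has *window* $L$ if it also sees $G_{t+1},\dots,G_{t+L-1}$ when choosing $\eta_t$.

**Theorem 7.** *Let $1\le L\le T$. On the set of all profiles, every adaptive rule with window $L$ has ratio at least $\frac14\sqrt{\lfloor T/L\rfloor}$. There is a deterministic rule with window $L$, using only the norms, whose ratio is at most $\sqrt{2\lceil T/L\rceil}$.*

A constant ratio therefore requires seeing a constant fraction of the run in advance.

### 2.3 Which means of the gradient norms are attainable?

Let $M_p(G)=(\frac1T\sum_tG_t^p)^{1/p}$, with $M_0$ the geometric mean. The classical bound, the AdaGrad bound and (1) have the form $DM_p(G)/\sqrt T$ with $p=\infty$, $2$ and $-2$ respectively. Smaller $p$ gives a stronger guarantee.

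Let $C_p(T)$ be the infimum of those $C$ for which some adaptive rule, given no forecast, satisfies
$$\mathrm{Err}(G)\le C\,\frac{DM_p(G)}{\sqrt T}\qquad\text{for all profiles }G.$$

**Theorem 8.** *If $p\le0$, then $\sqrt T/4\le C_p(T)\le\sqrt T$. If $p>0$, then*
$$\tfrac16\,(9/8)^{1/p}\le\sup_TC_p(T)\le5\cdot16^{1/p}.$$
*The last bound is achieved by the causal schedule*
$$\eta_t=\frac{D}{G_t\sqrt T}\Big(1-\frac{t-1}{T}\Big)^{1+1/p}.$$

The threshold is the geometric mean, and the optimal constant grows as $e^{\Theta(1/p)}$ when $p\downarrow0$.

## 3 Discussion

With constant norm bounds, linear decay achieves the same guarantee as averaging. With varying bounds, the two differ in when they commit. An average can reduce the weight of an iterate after seeing its gradient. A schedule cannot retract a step, and the later gradients need not point in a direction that undoes it. Our results measure the cost of this difference.

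They also support the use of refinement. The prior run supplies information that no online step-size rule can replace, and a rough forecast still has value. In the worst case, a forecast that is a thousand times less accurate costs Algorithm 1 only a further factor of ten in its guarantee.

## 4 Related Work

Our benchmark and the refined schedule are due to Defazio et al. (2023). For constant norm bounds, Jain et al. (2019) obtained the optimal last-iterate order, and Zamani and Glineur (2025) proved the exact optimality of linear decay without noise. Zoll and Grimmer (2026) characterize all optimal fixed-step methods in that setting. Proposition 4 treats arbitrary profiles, and its first part is a rescaling of the classical construction of Nemirovski and Yudin (1983).

The closest lower bound is that of Kornowski and Shamir (2026). They show that a predetermined schedule that does not know the horizon loses a factor $\Theta(\sqrt{\log T})$, building on Harvey et al. (2019). The logarithmic regime of Theorem 6 is an analogue of their result, and our proof of it adapts the same construction. They also use a one-dimensional function that penalizes a long final step. Our wall makes such a penalty persist through many later steps, however adaptively these are chosen.

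Polynomial last-iterate gaps are known for particular rules, namely Polyak's step size (Zamani and Glineur, 2024) and AdaGrad-Norm (Preobrazhenskaia et al., 2026). Those gaps concern the classical benchmark, which linear decay attains. Ours holds for every rule.

For averaged iterates, Levy (2017) obtains $O(H(G))$ with exact gradients on a bounded domain, and Zhang et al. (2020) study time-varying second moments. The $M_2$ bound comes from AdaGrad (Duchi et al., 2011), which Liu (2025) combines with linear decay to control the last iterate. Zamani and Glineur (2025) and Takezawa and Gorbunov (2026) bound the last iterate of normalized gradient descent using Lipschitz or Hölder constants. Our ratio follows the price of adaptivity of Carmon and Hinder (2024). Attia and Koren (2025) study a different kind of misspecification, that of the base learning rate.

Our upper bounds use the moving comparator of Zamani and Glineur (2025), expressed through the Moreau envelope as in Grimmer and Shen (2026) and Condat and Richtárik (2026). The latter also optimize schedules for a known, non-uniform noise profile in smooth composite problems. Earlier last-iterate bounds contain one fictitious final step. Lemma 9 permits one at every time, which Theorem 1 needs.

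## A Limitations

The results concern unconstrained SGD with non-negative scalar steps. They do not cover momentum, preconditioning, line search or returning to a checkpoint. Each method is measured against the norms on its own trajectory. With noise, our upper bounds assume that $G_t$ is supplied, and we do not study its estimation.

The polynomial lower bounds for adaptive rules use abrupt jumps in the norms and a dimension that grows with the parameters. Corollary 2 is noise-free, but the extensions to longer horizons, windows and positive powers use rare large gradients with bounded second moment. The $\sqrt{\log\kappa}$ lower bound is proved for causal schedules only, so for adaptive rules Theorem 6 leaves an additive $O(\sqrt{\log\kappa})$ gap. We report no experiments.

## B A Last-Iterate Bound with Fictitious Steps

In all proofs we take $D=1$. This loses no generality, since replacing $f(x)$ by $f(Dx)/D$ preserves gradient norms and ratios.

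**Lemma 9.** *Let $\eta_1,\dots,\eta_{T-1}\ge0$ be deterministic and put $\eta_T=0$. Let $\lambda_1,\dots,\lambda_T\ge0$ with $\lambda_T>0$, and put $A_t=\sum_{i=t}^T(2\eta_i+\lambda_i)$. On every run obeying $G$,*
$$\mathbb E[f(x_T)-f_*]\le\frac1{2A_1}+\sum_{t<T}\frac{\eta_t^2G_t^2}{2A_{t+1}}+\sum_{t\le T}\frac{\lambda_tG_t^2}{2}.$$

The steps of a causal schedule are deterministic once $G$ is fixed. The $\lambda_t$ occur only in the analysis, so they may depend on all of $G$.

*Proof.* Let $F_A(x)=\min_y\{f(y)+\|x-y\|^2/(2A)\}$ and $F_0=f$. Fix $x$ and a random $g$ with mean $\bar g\in\partial f(x)$. For any $y$ and $\theta\in[0,1]$, the point $z=x+\theta(y-x)$ satisfies
$$f(z)\le\theta f(y)+(1-\theta)f(x)\le f(y)+(1-\theta)\langle\bar g,x-y\rangle.$$

Let $A>0$ and $\theta=A/(A+\eta)$. Using $z$ in the definition of $F_A(x-\eta g)$ gives
$$\mathbb EF_A(x-\eta g)\le f(y)+\Big(1-\theta-\frac{\theta\eta}A\Big)\langle\bar g,x-y\rangle+\frac{\theta^2\|x-y\|^2+\eta^2\mathbb E\|g\|^2}{2A}.$$
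The coefficient of the inner product is zero, and $\theta^2/A\le1/(A+2\eta)$. Minimizing over $y$ yields
$$\mathbb EF_A(x-\eta g)\le F_{A+2\eta}(x)+\frac{\eta^2\mathbb E\|g\|^2}{2A}.\tag{2}$$

Next let $A\ge0$, $\lambda>0$, $\theta=A/(A+\lambda)$ and $r=\|x-y\|$. Using $z$ in $F_A(x)$ and then Young's inequality,
$$F_A(x)\le f(y)+\frac{\lambda\|\bar g\|r}{A+\lambda}+\frac{Ar^2}{2(A+\lambda)^2}\le f(y)+\frac{r^2}{2(A+\lambda)}+\frac\lambda2\|\bar g\|^2.$$
Hence
$$F_A(x)\le F_{A+\lambda}(x)+\frac\lambda2\,\mathbb E\|g\|^2,\tag{3}$$
which also holds for $\lambda=0$.

By (3), $\mathbb Ef(x_T)\le\mathbb EF_{A_T}(x_T)+\lambda_TG_T^2/2$. For $t<T$, applying (2) and then (3) conditionally on the past gives
$$\mathbb EF_{A_{t+1}}(x_{t+1})\le\mathbb EF_{A_t}(x_t)+\frac{\eta_t^2G_t^2}{2A_{t+1}}+\frac{\lambda_tG_t^2}2.$$
Sum these inequalities and use $F_{A_1}(x_1)\le f_*+1/(2A_1)$. ∎

We will also use the following rearrangement of $(v-a)(V-v)\ge0$:
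$$V-v+a\ge aV/v\qquad\text{for }0<a\le v\le V.\tag{4}$$

## C Proof of Theorem 1(a)

If $\eta\equiv0$, then $x_t=x_1$ and $f(x_1)-f_*\le\mathbb E\langle g_t,x_1-x_*\rangle\le G_t$ for every $t$. Thus
$$\mathrm{Err}(G)\le\min_tG_t\le\sqrt T\,H(G).\tag{5}$$

We turn to Algorithm 1. Since $\ell\le3\ln(\kappa^{2/3})+\frac14\le(\frac3e+\frac14)\kappa^{2/3}$, we have $1\le R\le1.2\,\kappa^{1/3}$. The forecast assumption says that $b_t\le u_t\le\kappa^2b_t$. The time $\tau\le T$ exists because $B_{T+1}=0$. Put
$$V_0=R^2B_1,\qquad V=V_\tau,\qquad\epsilon=R/\sqrt V,\qquad\gamma=\epsilon/R^2,$$
so that $\gamma V=1/\epsilon$. By the definition of $\tau$, $U\le u_{1:\tau}+\kappa^2B_{\tau+1}\le2V$. Hence $\epsilon\le\sqrt2\,R\,H(G)$, and it suffices to bound the error by $7\epsilon$.

**Fictitious steps.** Let $\sigma$ maximize $u_t$ over $t\le\tau$. Start from $\lambda_t=\epsilon b_t^2/B_1$ for $t<\tau$ and $\lambda_t=\epsilon b_t^2/B_\tau$ for $t\ge\tau$. Then add $\epsilon u_\sigma$ to $\lambda_\sigma$, and add $\gamma u_\tau$ to $\lambda_\tau$. Since $G_t^2=1/u_t\le1/b_t$,
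$$\tfrac12\sum_t\lambda_tG_t^2\le\tfrac12(\epsilon+\epsilon+\epsilon+\gamma)\le2\epsilon.\tag{6}$$

**The cooldown.** The identity $2b_tB_{t+1}+b_t^2=B_t^2-B_{t+1}^2$ gives $A_t\ge\epsilon B_t^2/B_\tau$ for $t\ge\tau$. Consequently
$$\sum_{\tau\le t<T}\frac{\eta_t^2G_t^2}{2A_{t+1}}\le\sum_{t\ge\tau}\frac{\epsilon b_t}{2B_\tau}=\frac\epsilon2.\tag{7}$$

**A lower bound on $A_{t+1}$ before the cooldown.** For $i<\tau$ we have $V_i\le V$, so $\eta_i\ge\gamma u_i+\epsilon b_iB_{i+1}/B_1$. For $0\le t<\tau$, the same identity gives
$$A_{t+1}\ge\gamma u_{t+1:\tau}+\epsilon u_\sigma\mathbf 1[\sigma>t]+\epsilon\Big(B_\tau+\frac{B_{t+1}^2-B_\tau^2}{B_1}\Big).$$
By the definition of $V_t$, we have $V-V_t\le u_{t+1:\tau}+R^2u_\sigma\mathbf 1[\sigma>t]$. Put $q_t=B_{t+1}/B_1$ and $\Lambda=R^2B_\tau$. Since $B_\tau\le B_{t+1}\le B_1$, we obtain
$$A_{t+1}\ge\gamma\big(V-V_t+\max\{\Lambda,\ q_t^2V_0\}\big).\tag{8}$$
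In particular $A_1\ge\gamma V$, so
$$\frac1{2A_1}\le\frac\epsilon2.\tag{9}$$

**The steps before the cooldown.** If $\tau=1$, there are no such steps and we are done. Otherwise, for $1\le t<\tau$, the inequality $b_t\le u_t$ gives
$$\frac{\eta_t^2G_t^2}{2A_{t+1}}\le\frac{R^2b_tq_t^2}{V_tA_{t+1}}+\frac{u_t}{R^2V_tA_{t+1}}.\tag{10}$$
By (8) and (4),
$$A_{t+1}\ge\gamma q_t^2(V-V_t+V_0)\ge\frac{q_t^2R^2B_1}{\epsilon V_t}.$$
The first term on the right of (10) is therefore at most $\epsilon b_t/B_1$. These terms sum to at most $\epsilon$.

For the second term, let $Y_t=u_{t:\tau-1}+\Lambda$. Using (8), partial fractions, and $V-V_t+\Lambda\ge Y_{t+1}$,
$$\frac{u_t}{R^2V_tA_{t+1}}\le\frac{u_t}{\epsilon(V+\Lambda)}\Big(\frac1{V_t}+\frac1{V-V_t+\Lambda}\Big)\le\gamma\Big(\frac{u_t}{V_t}+\frac{u_t}{Y_{t+1}}\Big).$$
Since $V_t\ge B_1+u_{1:t}$, we have $\sum_tu_t/V_t\le\ln(1+U/B_1)\le\ell$. With $\mu=\max_{t<\tau}u_t$,
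$$\sum_{t<\tau}\frac{u_t}{Y_{t+1}}\le\sum_{t<\tau}\frac{u_t}{Y_t}+\mu\sum_{t<\tau}\Big(\frac1{Y_{t+1}}-\frac1{Y_t}\Big)\le\ln\frac{Y_1}\Lambda+\frac\mu\Lambda.$$

The cooldown did not start at time $\tau-1$, so
$$\kappa^2B_\tau>u_{1:\tau-1}+R^2(B_1+\mu).$$
This implies $\ln(Y_1/\Lambda)\le\ell$. Together with $\mu\le\kappa^2B_1/N$, it also implies
$$\frac\mu\Lambda\le\frac{\kappa^2}{R^4}\cdot\frac{\mu}{B_1+\mu}\le\frac{\min\{\kappa^2,\kappa^4/N\}}{R^4}\le R^2.$$
The second terms in (10) thus sum to at most $\gamma(2\ell+R^2)\le3\epsilon$.

In total (10) contributes at most $4\epsilon$. Adding (6), (7) and (9), Lemma 9 bounds the error by $7\epsilon\le10R\,H(G)$. ∎

## D The Wall Construction

All of our polynomial lower bounds for adaptive rules follow from one inequality. The case $L=1$ below is that of an ordinary adaptive rule.

Fix positive integers $m,L$ with $mL\le T$, and numbers
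$$0<s\le\tfrac12,\qquad K\ge1,\qquad K_0\ge s\sqrt{2T}.$$
If $L>1$, require $K_0=K$. Put $t_j=T-(m-j)L$ for $1\le j\le m$. For $1\le k\le m$, define the profile
$$G^k_t=\begin{cases}1&t\in\{t_1,\dots,t_k\},\\ K&t>t_k,\\ K_0&\text{otherwise.}\end{cases}$$
Note that $H(G^k)\le1/\sqrt k$.

**Lemma 10.** *There are $m$ polyhedral instances in dimension $m+mL$ with the following property. Run any adaptive rule with window $L$ on the $k$-th instance with profile $G^k$, and let $\varepsilon_k$ be its expected error. Then this run obeys $G^k$, and*
$$\varepsilon_m+\frac{2s^2\sqrt{mL}}{K}\sum_{k<m}\varepsilon_k\ge\frac s2.\tag{11}$$
*If $m=T$, all the oracles return exact subgradients.*

*Proof.* Let $n=mL$. Take orthonormal vectors $e_0,\dots,e_m$ in $\mathbb R^{m+n}$, and let $W$ be their orthogonal complement, of dimension $n-1$. Write $x^{(j)}=\langle e_j,x\rangle$. Every instance has $x_1=0$, $x_*=-e_0$ and $f_*=0$.

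**The instance without a wall.** Define
$$f_m(x)=\max\Big\{0,\ \ s+sx^{(0)},\ \ \max_{1\le j\le m}\big(s+sx^{(0)}+\tfrac12x^{(j)}\big)\Big\}.$$
At each time outside $\{t_1,\dots,t_m\}$, toss an independent coin with success probability $1/(2T)$. If $f_m(x_t)=0$, the oracle returns $0$. Otherwise:

- at time $t_j$, it returns $se_0+e_j/2$;
- at any other time, it returns $2Ts\,e_0$ if the coin succeeds, and $0$ if not.

The steps are non-negative. Hence, for $j\ge1$, we always have $x_t^{(j)}\le0$, with equality for $t\le t_j$. It follows that $f_m(x_t)=\max\{0,s+sx_t^{(0)}\}$, and that the conditional mean of $g_t$ is the gradient of an active piece. The second moment is at most $1$ at the times $t_j$, and at most $2Ts^2\le K_0^2$ at other times. So the run obeys $G^m$.

For $j<m$, let $\alpha_j=\eta_{t_j}\mathbf 1[f_m(x_{t_j})>0]$ in this run. Let $E$ be the event that no coin succeeds, so that $\Pr(E)\ge1/2$. On $E$ we have $x_T^{(0)}=-s\sum_{j<m}\alpha_j$. Since $f_m\ge0$, every outcome satisfies
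$$f_m(x_T)+s^2\sum_{j<m}\alpha_j\ge s\mathbf 1_E.$$
Therefore
$$\varepsilon_m+s^2\sum_{j<m}\mathbb E\alpha_j\ge s/2.\tag{12}$$

**The instance with a wall after step $t_k$, for $k<m$.** Choose an orthonormal basis $v_1,\dots,v_n$ of $\mathbb Re_k\oplus W$ with $\sum_iv_i=-\sqrt n\,e_k$. Then $\langle v_i,e_k\rangle=-1/\sqrt n$ for every $i$. Define
$$f_k(x)=\max\Big\{f_m(x),\ K\max_i\langle v_i,x\rangle\Big\}.$$
Through time $t_k$, use the previous oracle. Afterwards, return the gradient of any active affine piece. Its norm is at most $K$.

Couple this run with the run on $f_m$ by using the same coins and the same random seed. The profiles $G^k$ and $G^m$ agree through time $t_k+L-1$. For $t\le t_k$, the iterate $x_t$ is orthogonal to every $v_i$, so $f_k(x_t)=f_m(x_t)$. Since $f_k\ge f_m$ everywhere, this also gives $\partial f_m(x_t)\subseteq\partial f_k(x_t)$. By induction, the oracle is valid and the rule makes the same choices in both runs through time $t_k$. In particular, the run obeys $G^k$, and
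$$\langle v_i,x_{t_k+1}\rangle=\frac{\alpha_k}{2\sqrt n}\qquad\text{for all }i.$$

Fewer than $n$ steps remain, so there is an index $i$ such that no step uses the gradient $Kv_i$. The other possible gradients are $0$, $se_0$, $se_0+e_j/2$, and $Kv_{i'}$ with $i'\ne i$. Each has non-positive inner product with $v_i$. Thus $\langle v_i,x_t\rangle$ never decreases after time $t_k+1$, and
$$f_k(x_T)\ge\frac{K\alpha_k}{2\sqrt n}.$$
Hence $\mathbb E\alpha_k\le2\sqrt n\,\varepsilon_k/K$. Substituting into (12) proves (11). ∎

### D.1 Proof of Theorem 1(b) and Corollary 2

For $\sigma\in(0,1]$, apply Lemma 10 with
$$L=1,\qquad K=\kappa,\qquad s=\sigma/2,\qquad m=\big\lfloor\min\{T,(\kappa/\sigma^2)^{2/3}\}\big\rfloor.$$
Let $\rho=\max_k\varepsilon_k/H(G^k)$, so that $\varepsilon_k\le\rho/\sqrt k$. We have $\sum_{k<m}k^{-1/2}\le2\sqrt m$ and $\sigma^2m^{3/2}\le\kappa$. Hence (11) gives
$$\frac\sigma4\le\rho\Big(\frac1{\sqrt m}+\frac{\sigma^2m}\kappa\Big)\le\frac{2\rho}{\sqrt m}.$$
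Since $\lfloor y\rfloor\ge y/2$ for $y\ge1$,
$$\rho\ge\frac{\sigma\sqrt m}8\ge\frac1{12}\min\{\sigma\sqrt T,(\sigma\kappa)^{1/3}\}.\tag{13}$$

For Theorem 1(b), take $\sigma=1$ and $K_0=\sqrt T$. Let $\hat G_t=\sqrt T$ for $t\le T-m$ and $\hat G_t=\kappa$ afterwards. Every $G^k$ is consistent with this forecast, so (13) is the claim.

For Corollary 2, take $\sigma=1$ and $\kappa=T^{3/2}$. Then $m=T$, the oracles are exact, and the first inequality in (13) gives $\rho\ge\sqrt T/8$. ∎

## E Proof of Theorem 6

The forecast $\hat G\equiv\kappa$ has $N=T$. By Theorem 1(a), a causal schedule achieves ratio at most $\min\{\sqrt T,10R\}\le12\Phi$.

For adaptive rules, use (13) with $\sigma=\min\{1,\kappa/\sqrt T\}$ and $K_0=\kappa$. Every $G^k$ lies in $[1,\kappa]^T$, and we get
$$\rho\ge\tfrac1{12}\min\{\sqrt T,\kappa^{1/3},(\kappa^4/T)^{1/6}\}.$$
For $T\le\kappa^2$, the right side is $\Phi/12$. It remains to show that, for $T\ge\kappa^2$, the ratio $\rho$ of any causal schedule is at least $\sqrt\ell/30$.

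Let $\eta_t$ be the schedule's steps on the all-ones profile. For $1\le h<T$, consider the profile equal to $1$ through time $h$ and to $\kappa$ afterwards. By causality, its first $h$ steps are $\eta_1,\dots,\eta_h$. Every run obeying it has error at most $\rho/\sqrt h$.

**Freezing the run.** Suppose that $f$ is $1$-Lipschitz with $f_*=0$, and that the first $h$ gradients are exact. Suppose also that some $\bar g\in\partial f(x_{h+1})$ satisfies $2T\|\bar g\|^2\le\kappa^2$.

From time $h+1$ on, toss coins with success probability $1/(2T)$. Return $0$ until the first success, return $2T\bar g$ at that success, and return exact subgradients afterwards. This oracle is valid and the run obeys the profile. With probability at least $1/2$ we have $x_T=x_{h+1}$. Therefore
$$f(x_{h+1})\le2\rho/\sqrt h.\tag{14}$$

**The steps cannot be large.** Fix $h$ and let $J=T/\kappa^2\ge1$. For $t\le h$, put
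$$d_t=h-t+J,\qquad\alpha_t=\frac1{4d_t},\qquad c_t=\frac1{8d_t},\qquad\beta_t=\frac{c_t+\sum_{j<t}\alpha_j^2}{\alpha_t}.$$
We have $\sum_{j<t}\alpha_j^2\le1/(16d_t)$, and so $\beta_t\le3/4$. In $\mathbb R^h$, define
$$a_t=\sum_{j<t}\alpha_je_j-\beta_te_t\quad(t\le h),\qquad a_{h+1}=\sum_{j\le h}\alpha_je_j.$$
All these vectors have norm at most $1$, and $\|a_{h+1}\|^2\le1/(8J)\le\kappa^2/(2T)$. Also $\langle a_i,a_r\rangle=-c_i$ whenever $i<r$. Since $c_i$ is positive and increasing in $i$, it follows that $-\langle a_i,a_r\rangle\le c_i$ for all $i\le h$ and all $r$.

Take $f(x)=\max\{0,\max_r\langle a_r,x\rangle\}$ and $x_1=x_*=0$. If $x_t=-\sum_{i<t}\eta_ia_i$, then
$$\langle a_r,x_t\rangle\le\sum_{i<t}\eta_ic_i\qquad\text{for all }r,$$
with equality for $r=t$. By induction, the oracle may return $a_t$ at each time $t\le h$, and $a_{h+1}\in\partial f(x_{h+1})$. Now (14) gives
$$\sum_{t\le h}\frac{\eta_t}{h-t+J}\le\frac{16\rho}{\sqrt h}.$$

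Sum this over $h<T$. The right sides sum to at most $32\rho\sqrt T$. Let $h_0=\lfloor T/2\rfloor$ and $S=\eta_{1:h_0}$. For $t\le h_0$, the coefficient of $\eta_t$ on the left is at least
$$\ln\big(1+(T-t)/J\big)\ge\ln(1+\kappa^2/2)\ge\ell/2.$$
Thus
$$S\le64\rho\sqrt T/\ell.\tag{15}$$

**The steps cannot be small.** Let $s=\min\{\kappa/\sqrt{2T},1/(2S)\}$, with $1/0=\infty$. Take $f(x)=s\max\{0,1+x\}$ on $\mathbb R$ and $x_1=0$. After $h_0$ exact steps, $x_{h_0+1}=-sS\ge-1/2$. Applying (14) with $\bar g=s$ and using $h_0\ge T/3$ gives
$$\rho\ge\frac{s\sqrt T}{4\sqrt3}.$$
If $s=\kappa/\sqrt{2T}$, then $\rho\ge\kappa/10\ge\sqrt\ell/10$. Otherwise (15) gives $\rho^2\ge\ell/(512\sqrt3)\ge\ell/900$. ∎

## F Proof of Theorem 7

**Lower bound.** Suppose that a rule has finite ratio $\rho$. Apply Lemma 10 with $m=\lfloor T/L\rfloor$, $s=1/2$ and $K_0=K$. The bounds $\varepsilon_k\le\rho/\sqrt k$ do not depend on $K$. Letting $K\to\infty$ in (11) gives $\rho/\sqrt m\ge1/4$.

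**Upper bound.** Divide $\{1,\dots,T\}$ into $m=\lceil T/L\rceil$ intervals of length at most $L$. For $t$ in the interval $[i,j]$, use
$$\eta_t=\frac{u_tq_t}{\sqrt{2m\,u_{1:j}}},\qquad q_t=\frac{u_{t+1:j}}{u_{i:j}}.$$
This rule has window $L$. Put $\gamma=1/\sqrt{2mU}$ and $\lambda_t=\gamma u_t^2/u_{i:j}$. Then
$$2\eta_t+\lambda_t\ge\gamma\,\frac{(u_{t:j})^2-(u_{t+1:j})^2}{u_{i:j}}.$$
Summing gives $A_1\ge\gamma U$. For $t<j$, summing and applying (4) gives
$$A_{t+1}\ge\gamma\big(U-u_{1:j}+q_t^2u_{i:j}\big)\ge\gamma q_t^2\,\frac{u_{i:j}\,U}{u_{1:j}}.$$
Also $\eta_j=0$. Hence both $\eta_t^2G_t^2/A_{t+1}$ and $\lambda_tG_t^2$ are at most $\gamma u_t/u_{i:j}$, which sums to $\gamma$ on each interval. Lemma 9 bounds the error by
$$\frac1{2\gamma U}+m\gamma=\sqrt{2m}\,H(G).\qquad∎$$

## G Proof of Theorem 8

**The case $p\le0$.** The upper bound follows from (5), because $\min_tG_t\le M_p(G)$.

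Suppose that a rule achieves the constant $C$. Apply Lemma 10 with $L=1$, $m=T$ and $s=1/2$. We have $M_p(G^m)=1$ and $M_p(G^k)\le M_0(G^k)\le K^{1-1/T}$. Thus $\varepsilon_k/K\to0$ as $K\to\infty$, and (11) gives $C/\sqrt T\ge1/4$.

**The lower bound for $p>0$.** Take $m=\lceil(16/9)^{1/p}\rceil$, $T=2m$, $L=1$, $s=1/2$ and $K_0=\sqrt m$. Then
$$\frac{M_p(G^m)}{\sqrt m}=\Big(\frac{1+m^{-p/2}}2\Big)^{1/p}\le(7/8)^{1/p},\qquad\lim_{K\to\infty}\frac{M_p(G^k)}K\le2^{-1/p}.$$
If a rule achieves the constant $C$, letting $K\to\infty$ in (11) gives
$$\frac14\le\frac C{\sqrt2}\Big((7/8)^{1/p}+\frac m2\,2^{-1/p}\Big)\le\sqrt2\,C\,(8/9)^{1/p}.$$
Hence $C\ge\frac16(9/8)^{1/p}$.

**The upper bound for $p>0$.** Put $q=1+1/p$, $M=M_p(G)$ and $h_t=T^{-1/2}((T-t+1)/T)^q$, so that $\eta_t=h_t/G_t$ for $t<T$. Take $\lambda_T=2h_T/G_T$ and all other $\lambda_t=0$. Then $A_t=2\sum_{i\ge t}h_i/G_i$.

For $1\le n\le T$, let $I$ consist of the first $\lceil n/2\rceil$ of the last $n$ indices. On $I$ we have $h_i\ge T^{-1/2}(n/(2T))^q$. By Jensen's inequality,
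$$\sum_{i\in I}\frac1{G_i}\ge|I|\Big(\frac1{|I|}\sum_{i\in I}G_i^p\Big)^{-1/p}\ge\frac TM\Big(\frac n{2T}\Big)^q.$$
Therefore
$$A_{T-n+1}\ge\frac{2\sqrt T}M\Big(\frac n{2T}\Big)^{2q}.$$

For $t<T$ and $n=T-t$, we have $h_t^2\le T^{-1}(2n/T)^{2q}$. Also $G_T\le T^{1/p}M$. The terms of Lemma 9 thus satisfy
$$\frac1{2A_1}\le\frac{4^qM}{4\sqrt T},\qquad\frac{h_t^2}{2A_{t+1}}\le\frac{16^qM}{4T^{3/2}},\qquad\frac{\lambda_TG_T^2}2\le\frac M{T^{3/2}}.$$
Their total is at most $(4^q+16^q)M/(4\sqrt T)\le5\cdot16^{1/p}M/\sqrt T$. ∎

## H Proofs of Propositions 3–5

### H.1 Proof of Proposition 3

Expanding $\|x_t-\eta_tg_t-x_*\|^2$, summing over $t\le T$ and using convexity gives
$$\mathbb E[f(\bar x)-f_*]\le\frac{1+\sum_t\eta_t^2G_t^2}{2\eta_{1:T}}.$$
Since $B_1\le U\le\kappa^2B_1$, we have $\sum_t\eta_t^2G_t^2\le\ell^{-1}\ln(1+U/B_1)\le1$ and $\eta_{1:T}\ge\sqrt{U/(2\ell)}$. ∎

### H.2 Proof of Proposition 4

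Let $a_1,\dots,a_T$ have a positive definite Gram matrix $\Gamma$ with diagonal entries $G_t^2$. Put
$$c=(\mathbf 1^\top\Gamma^{-1}\mathbf 1)^{-1/2},\qquad f(x)=\max\{0,\ c+\max_t\langle a_t,x\rangle\},\qquad x_1=0.$$
The point $x_*=-c\sum_t(\Gamma^{-1}\mathbf 1)_ta_t$ has norm $1$ and value $0$.

First take $\Gamma$ diagonal, so that $c=H(G)$. At $x_t=-\sum_{i<t}\eta_ia_i$, each piece $r\ge t$ has value $c$, and each piece $r<t$ has value $c-\eta_rG_r^2\le c$. The oracle may therefore return $g_t=a_t$, and $f(x_T)=H(G)$ whatever the steps are. This proves the lower bound, and (1) shows that $\eta^{\rm ref}$ attains it.

Next consider a fixed schedule with all steps positive and $\eta_k\ne\eta_k^{\rm ref}$ for some $k<T$. Add $\delta$ to the entries $(k,r)$ and $(r,k)$ of $\Gamma$ for every $r>k$. For small $|\delta|$, the matrix stays positive definite. At $x_t$, all pieces $r\ge t$ have the common value $c-\delta\eta_k\mathbf 1[k<t]$. By continuity, this value exceeds zero and the values of all earlier pieces. So $g_t=a_t$ remains valid.

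Since $\mathbf 1^\top\Gamma^{-1}\mathbf 1=U-2\delta u_ku_{k+1:T}+O(\delta^2)$,
$$f(x_T)=c-\delta\eta_k=H(G)+\delta(\eta_k^{\rm ref}-\eta_k)+O(\delta^2).$$
This exceeds $H(G)$ for a small $\delta$ of the appropriate sign.

Finally, suppose that $\eta_k=0$ for some $k<T$. Cut $\{1,\dots,T\}$ into intervals, with a cut after each positive step. The iterate is constant on each interval. Use the diagonal construction with one piece for each interval $I$, of slope $\min_{t\in I}G_t$, and return its gradient throughout $I$. This run obeys $G$. Its error is $(\sum_I\max_{t\in I}u_t)^{-1/2}$, which exceeds $H(G)$ because some interval has at least two elements. ∎

### H.3 Proof of Proposition 5

A run obeying $G\le\hat G$ also obeys $\hat G$. By (1), the refined schedule of $\hat G$ has error at most $H(\hat G)\le\kappa H(G)$.

For the lower bound, fix a schedule and let $S=\eta_{1:T-1}$. Let $I$ index its $\lfloor T/2\rfloor$ largest steps, so that $\sum_{t\in I}\eta_t^2\ge S^2/(2T)$. Set $G_t=\kappa$ on $I$ and $G_t=1$ elsewhere. Then $H(G)\le\sqrt{2/T}$. Put
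$$\nu=\max\Big\{1,\frac{\kappa S}{8\sqrt T}\Big\},\qquad s=\min\Big\{1,\frac\nu{2S}\Big\},\qquad f(x)=s\max\{0,1+x\},\qquad x_1=0.$$
The oracle returns a subgradient, and at times in $I$ it adds independent $\mathcal N(0,\kappa^2/4)$ noise. Since $1+\kappa^2/4\le\kappa^2$, the run obeys $G$.

We have $x_T\ge Z-sS$, where $Z$ is a centered Gaussian with standard deviation at least $\kappa S/(2\sqrt{2T})$. Hence
$$\mathbb E\max\{0,1+Z\}\ge\max\big\{1,\ \mathbb E\max\{0,Z\}\big\}\ge\nu.$$
It follows that
$$\mathbb Ef(x_T)\ge s(\nu-sS)\ge\frac{s\nu}2\ge\min\Big\{\frac12,\frac\kappa{32\sqrt T}\Big\}.$$
Dividing by $\sqrt{2/T}$ gives a ratio of at least $\frac1{46}\min\{\sqrt T,\kappa\}$. ∎
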